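\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\eps{\varepsilon}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\re}{Re}

\title{A CENTER TRANSVERSAL THEOREM FOR NONLINEAR PROGRAMMING
AND THE GOLDEN RATIO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kawasaki's ham-sandwich theorem for nonlinear programming gives a hyperplane
that cuts $n$ feasible sets in $\R^n$ so that each objective function has the
same oscillation, maximum minus minimum, on both sides.
We ask for a flat of codimension $k$ such that every hyperplane containing it
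balances the oscillations of $n-k+1$ objectives up to a ratio $\rho$.
For measures the best ratio is $k$. For oscillations we prove that it is
$1$ for $k=1$, the golden ratio $\phi$ for $k=2$, and $2$ for every $k\ge3$.
The same constants govern the original problem of one hyperplane and $n$
objectives. Its $\rho$-balanced solutions can form exponentially many clusters
of odd degree when $\rho<\phi$, but only one when $\rho\ge\phi$.
Computing a solution is PPA-complete for $\rho<\phi$, belongs to PPAD for
$\rho\ge\phi$, and takes polynomial time for $\rho\ge2$.
\end{abstract}

\section{Introduction}

The center transversal theorem of Dol'nikov \cite{Dolnikov92} and of
\v{Z}ivaljevi\'c and Vre\'cica \cite{ZV90} joins two classical results on
measures. Given $n-k+1$ absolutely continuous probability measures $\mu_i$
on $\R^n$, it provides a flat of codimension $k$ such that the two sides
$H^+$ and $H^-$ of any hyperplane containing the flat satisfy
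\[
	1/k\le \mu_i(H^+)/\mu_i(H^-)\le k\quad (i=1,\dots,n-k+1).
\]
The case $k=1$ is the ham-sandwich theorem, and the case $k=n$ is Rado's
centerpoint theorem \cite{Rado46}. The ratio $k$ cannot be lowered.
Widths behave similarly: by the Minkowski-Radon theorem, a convex body in $\R^n$
has a point that divides all its widths in ratio at most $n$, and simplices
need this ratio, see e.g. Gr\"unbaum \cite{Grunbaum63}.

Kawasaki \cite{Kawasaki23} found a ham-sandwich theorem for optimization.
He replaced the measure of a half-space by the \textit{oscillation}
\[
	\max_{x\in A_i\cap H^+}f_i-\min_{x\in A_i\cap H^+}f_i
\]
of an objective function $f_i$ on a strictly convex feasible set $A_i$, and
equalized $n$ oscillations by one hyperplane.
His objectives depend antipodally on the parameter of the hyperplane.
His argument works equally well for ordinary objectives $f_i(x)$, and these are
the ones that we study.

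Our question is which center transversal theorem belongs to this ham-sandwich
theorem. We show that the sharp ratios in codimensions $k=1,2,3,4,\dots$ are
\[
	1,\quad \phi:=\frac{1+\sqrt5}{2},\quad 2,\quad 2,\quad\dots\,.
\]
The first term is essentially Kawasaki's theorem. The second term turns out to
be a threshold for his problem as well, although that problem mentions no flats
of codimension two: both the shape of the set of approximate solutions and the
complexity of finding one change at $\phi$.

The closest earlier results on complexity concern measures.
Filos-Ratsikas and Goldberg \cite{FG19} proved that finding a discrete
ham-sandwich cut is PPA-complete. Liu, Xing and Yan \cite{LXY} proved that
consensus halving of measures on an interval is PPA-complete for discrepancy
below $1/3$, that is, for ratio below $2$, and is in PPAD at $1/3$.
The idea that triple intersections lead to PPAD, through angles on a circle,
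appears in their paper. Their theorem relies on additivity, which oscillations
lack, and our threshold is different from theirs.

Section 2 attaches a family of convex sets to a nonlinear programming problem
and determines how its members intersect.
Section 3 proves the center transversal theorem and its sharpness.
Section 4 describes the set of approximately balanced hyperplanes,
and Section 5 treats their computation.

In what follows, $|I|$ is the length of an interval $I$, with $|\emptyset|=0$,
and $\med$ is the median of three numbers.
A flat is a non-empty proper affine subspace, and $\rho\ge1$.

\section{Heavy Sets of a Nonlinear Programming Problem}

In this section, we express balance in terms of a family of convex sets, and
prove three intersection properties of that family.

As in \cite{Kawasaki23}, we write $\bm u=(u,u_{n+1})\in\R^n\times\R$. Put
\[
	\ell_{\bm u}(x):=\langle u,x\rangle-u_{n+1},\quad
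	H_{\bm u}^+:=\{x\mid \ell_{\bm u}(x)\ge0\},\quad H_{\bm u}^-:=H_{-\bm u}^+,
\]
and let $H_{\bm u}$ be the zero set of $\ell_{\bm u}$.
Parallel shifts are denoted by $\bm u^t:=(u,u_{n+1}+t)$.

A \textit{problem} is a pair $(A,f)$ of a compact convex set $A\subset\R^n$ and
a non-constant continuous function $f:A\to\R$. We need neither strict convexity
nor interior points. The image of a compact convex subset of $A$ is a compact
interval, so Kawasaki's optimal-value function is
\[
	\psi(\bm u)=|f(A\cap H_{\bm u}^+)|.
\]
We say that $\bm u$, or $H_{\bm u}$, is \textit{$\rho$-balanced} if
$\psi(\bm u)\le\rho\psi(-\bm u)$ and $\psi(-\bm u)\le\rho\psi(\bm u)$.
As $f$ is not constant, a $\rho$-balanced $\bm u\ne\bm0$ has $u\ne0$ and defines
a true hyperplane. A flat is \textit{$\rho$-balanced} if every hyperplane
containing it is $\rho$-balanced.

A set $K=A\cap H_{\bm v}^+$ with $\psi(\bm v)>\rho\psi(-\bm v)$ is called
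\textit{$\rho$-heavy}. Such a set is non-empty, compact and convex, and it
stays heavy when $\rho$ decreases. The set $A$ itself is heavy, as
$\bm v=(0,-1)$ shows. For a fixed $\rho$, define
\begin{equation}\label{T}
	T(\bm u):=\sup_{K:\ \rho\text{-heavy}}\ \min_{x\in K}\ell_{\bm u}(x).
\end{equation}
Although $\psi$ can be discontinuous, $T$ is Lipschitz continuous. It is also
positively homogeneous, and $T(\bm u^t)=T(\bm u)-t$.
For several problems $(A_i,f_i)$ we write $\psi_i$ and $T_i$.

\begin{lemma}\label{lem:heavy}
The following hold for any problem.
\begin{enumerate}
\item[(1)] $\psi(\bm u)>\rho\psi(-\bm u)$ if and only if $T(\bm u)>0$.
\item[(2)] A flat is $\rho$-balanced if and only if it meets every
$\rho$-heavy set.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $T(\bm u)>0$, then $\ell_{\bm u}$ is positive on a set
$K=A\cap H_{\bm v}^+$ with $\psi(\bm v)>\rho\psi(-\bm v)$.
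Then $K\subset H_{\bm u}^+$ and $A\cap H_{\bm u}^-\subset H_{\bm v}^-$, so that
\[
	\psi(\bm u)\ge\psi(\bm v)>\rho\psi(-\bm v)\ge\rho\psi(-\bm u).
\]
Conversely, let $\psi(\bm u)>\rho\psi(-\bm u)$. Then $A\not\subset H_{\bm u}^-$.
By convexity, $\{x\in A\mid\ell_{\bm u}(x)>0\}$ is dense in $A\cap H_{\bm u}^+$.
Hence $\psi(\bm u^t)\to\psi(\bm u)$ as $t\downarrow0$.
The compact sets $A\cap H_{\bm u^t}^-$ decrease to $A\cap H_{\bm u}^-$, so
$\psi(-\bm u^t)\to\psi(-\bm u)$ as well. Therefore $A\cap H_{\bm u^t}^+$ is heavy
for a small $t>0$, and $T(\bm u)\ge t$.

(2) By (1), a hyperplane fails to be $\rho$-balanced exactly when it misses
some heavy set. By the separation theorem, a flat misses a compact convex set
exactly when some hyperplane containing the flat does.
\end{proof}

The golden ratio comes from the next lemma, through the identity
$\phi=1+1/\phi$.

\begin{lemma}\label{lem:golden}
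There are no compact intervals $I_j,J_j\subset\R$ $(j=1,2,3)$, empty ones being
allowed, such that
\[
	J_j\subset\bigcup_{l\ne j}I_l,\quad |J_j|>\phi|I_j|\quad(j=1,2,3).
\]
\end{lemma}
\begin{proof}
Suppose that they exist, and let $a\le b\le c$ be the lengths of the $I_j$.
Then $a+c\ge a+b>\phi c$, so $\phi a>\phi(\phi-1)c=c$.
Thus every $J_j$ is longer than every $I_l$. It follows that any two of
$I_1,I_2,I_3$ intersect, and that none contains another.
Number them so that their left endpoints increase; then so do their right
endpoints. Put $d:=|I_1\cup I_3|$. We have $d\ge|J_2|>\phi|I_2|$, and hence
\[
	\phi d\le\phi|I_3|+\phi|I_1|<|I_1\cup I_2|+|I_2\cup I_3|
	=d+|I_2|<d+d/\phi=\phi d.
\]
This is impossible.
\end{proof}

Let $a$ minimize $f$ on $A$, and let $b$ maximize it. The segment $[a,b]$
contains a point $p$ with $f(p)=(f(a)+f(b))/2$. We call $p$ a
\textit{mid-value point} of the problem.

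\begin{theorem}\label{thm:intersect}
The following hold for any problem.
\begin{enumerate}
\item[(1)] Any two $1$-heavy sets intersect. In particular,
$T(\bm u)+T(-\bm u)\le0$ for every $\rho$.
\item[(2)] Any three $\phi$-heavy sets have a common point.
\item[(3)] Every $2$-heavy set contains every mid-value point.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K_j=A\cap H_{\bm u_j}^+$ with $\psi(\bm u_j)>\rho\psi(-\bm u_j)$.
Put $J_j:=f(K_j)$ and $I_j:=f(A\cap H_{\bm u_j}^-)$, so that $|J_j|>\rho|I_j|$.

(1) If $K_1\cap K_2=\emptyset$, then $J_1\subset I_2$ and $J_2\subset I_1$.
This gives $|J_1|\le|I_2|<|J_2|\le|I_1|<|J_1|$, which is absurd.
Evaluating $\ell_{\bm u}$ and $\ell_{-\bm u}$ at a common point of two heavy
sets gives the inequality for $T$.

(2) If $K_1\cap K_2\cap K_3=\emptyset$, then each point of $K_j$ lies in
$H_{\bm u_l}^-$ for some $l\ne j$. Hence $J_j\subset\bigcup_{l\ne j}I_l$,
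contrary to Lemma \ref{lem:golden}.

(3) If $p\notin K_1$, then $H_{\bm u_1}^-$ contains $p$, and so it contains
$a$ or $b$. Hence $2|I_1|\ge f(b)-f(a)\ge|J_1|$, contrary to $|J_1|>2|I_1|$.
\end{proof}

\section{Balanced Flats}

In this section, we prove the center transversal theorem for oscillations, and
show by examples that its constants are optimal. Put
\[
	\rho_1:=1,\quad\rho_2:=\phi,\quad\rho_k:=2\ \ (k\ge3).
\]
We follow Dol'nikov's route to the theorem for measures, which rests on the
next result \cite{Dolnikov92,Dolnikov94}. It extends from finite to infinite
families by compactness.

\begin{lemma}[Dol'nikov]\label{lem:Dolnikov}
Let $1\le k\le n$, and let $n-k+1$ families of compact convex sets in $\R^n$ be
given. If any $k+1$ or fewer members of the same family have a common point,
then some flat of codimension $k$ meets all members of all the families.
\end{lemma}

\begin{theorem}\label{thm:center}
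Let $1\le k\le n$. For any $n-k+1$ problems in $\R^n$, there is a flat of
codimension $k$ that is $\rho_k$-balanced for all of them.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:intersect}, the families of $\rho_k$-heavy sets satisfy the
hypothesis of Lemma \ref{lem:Dolnikov}. The resulting flat is $\rho_k$-balanced
by Lemma \ref{lem:heavy} (2).
\end{proof}

For $k\ge3$ no topology is involved, since any flat through mid-value points of
all the problems is $2$-balanced. We shall see that even this simple choice
cannot be improved.

\begin{example}\label{exam:bump}
For $\delta>0$, put $\beta_a(x):=\max\{0,1-\|x-a\|_\infty/\delta\}$.
Its support is a cube $B_a$. Assume that the cubes used below are disjoint and
contained in $A$.
\begin{enumerate}
\item[(1)] Let $f=\beta_a$. If $\ell_{\bm u}>0$ on $B_a$, then $\psi(\bm u)=1$
and $\psi(-\bm u)=0$.
\item[(2)] Let $\rho<\phi$. Then there is a rational $s$ with $\rho-1<s<1/\rho$.
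Let $f=\beta_{a_1}+\beta_{a_2}-s\beta_{a_3}$.
If $\ell_{\bm u}>0$ on $B_{a_1}$ and $B_{a_2}$, then $\psi(\bm u)\ge1$ and
$\psi(-\bm u)\le s$. If $\ell_{\bm u}>0$ on $B_{a_3}$ and one more cube, then
$\psi(\bm u)\ge1+s$ and $\psi(-\bm u)\le1$.
\item[(3)] Let $\rho<2$ and $f=\beta_{a_1}+\beta_{a_2}-\beta_{a_3}-\beta_{a_4}$.
If $\ell_{\bm u}>0$ on three of the cubes, then $\psi(\bm u)=2$ and
$\psi(-\bm u)\le1$.
\end{enumerate}
In all these situations $\psi(\bm u)>\rho\psi(-\bm u)$.
By separation, a $\rho$-balanced flat meets $B_a$ in case (1), the convex hull
of any two cubes in case (2), and the convex hull of any three cubes in
case (3).
\end{example}

\begin{theorem}\label{thm:sharp}
Let $2\le k\le n$ and $\rho<\rho_k$. On every compact convex set $A\subset\R^n$
with interior points, there are $n-k+1$ piecewise linear objectives that have
no common $\rho$-balanced flat of codimension $k$.
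\end{theorem}
\begin{proof}
Put $r=3$ if $k=2$, and $r=4$ otherwise. Since $r+n-k\le n+1$, we can take
affinely independent interior points $a_1,\dots,a_r,b_1,\dots,b_{n-k}$ of $A$.
Use the objective of Example \ref{exam:bump} (2) or (3) on $a_1,\dots,a_r$,
together with the objectives $\beta_{b_1},\dots,\beta_{b_{n-k}}$.

Suppose that a common $\rho$-balanced flat of dimension $n-k$ exists for every
small $\delta$. These flats meet $A$, so along a sequence $\delta\to0$ they
converge to a flat $L$ of the same dimension. By Example \ref{exam:bump},
$L$ contains every $b_j$ and meets every facet of the simplex with vertices
$a_1,\dots,a_r$. The facets have no common point, so $L$ contains two distinct
points of this simplex. Together with the $b_j$, they form $n-k+2$ affinely
independent points of $L$, which is impossible.
\end{proof}

As the dimension grows, the constant $2$ is optimal even for linear programming.

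\begin{example}
Let $A\subset\R^{2m-1}$ be a simplex with barycentric coordinates
$\lambda_1,\dots,\lambda_m$, $\mu_1,\dots,\mu_m$, and let
$f=\lambda_1+\dots+\lambda_m$. Given $\rho<2-1/m$, choose
$\rho-1<\theta<1-1/m$. On the subset $f-\lambda_j\le\theta(1-f)$ of $A$, the
objective takes both values $0$ and $1$. On the opposite side,
$f\ge\theta/(1+\theta)$. Hence this subset is $\rho$-heavy, and by symmetry so
is the subset $1-f-\mu_j\le\theta f$. At a common point of these $2m$ sets,
averaging over $j$ would give
\[
	(1-1/m)f\le\theta(1-f),\quad(1-1/m)(1-f)\le\theta f.
\]
Their sum contradicts the choice of $\theta$. So no point is $\rho$-balanced.
\end{example}

\section{The Set of Balanced Hyperplanes}

In this section, we return to $n$ problems in $\R^n$ and one hyperplane, and
show that the structure of the solution set changes at $\rho=\phi$.

Let $P^n$ be the projective space obtained from $S^n$ by identifying $\bm u$ with
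$-\bm u$. By Lemma \ref{lem:heavy}, the common $\rho$-balanced hyperplanes form
the compact set
\[
	Z_\rho:=\{\pm\bm u\in P^n\mid T_i(\bm u)\le0,\ T_i(-\bm u)\le0\ \ (i=1,\dots,n)\}.
\]
Define a continuous odd mapping $M:S^n\to\R^n$ by
$M_i(\bm u):=T_i(\bm u)-T_i(-\bm u)$. By Theorem \ref{thm:intersect} (1),
$T_i(\bm u)>0$ implies $M_i(\bm u)>0$. So all zeros of $M$ lie in $Z_\rho$.

A \textit{cluster} is a subset $C$ that is both open and closed in $Z_\rho$.
It has an open neighborhood $U\subset P^n$ with $\overline U\cap Z_\rho=C$.
We call $C$ \textit{odd} if $M$ has degree $1$ modulo $2$ on $U$, that is, if a
close smooth odd approximation of $M$ with regular zeros has an odd number of
zeros in $U$. As usual, this parity is unchanged by homotopies without zeros on
$\partial U$. The whole set $Z_\rho$ is odd, because $M$ is homotopic to a linear
mapping with one zero in $P^n$.

To see the meaning of this notion, suppose that Kawasaki's mapping
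$(\psi_i(\bm u)-\psi_i(-\bm u))_i$ is continuous and has only regular zeros.
Outside $Z_\rho$ it shares a strict sign with $M$ in some coordinate.
Hence a cluster is odd precisely when it contains an odd number of exactly
balanced hyperplanes.

The next lemma supplies our examples below $\phi$. A \textit{median system}
consists of $n$ triples of linear forms on $\R^{n+1}$ and a vector $e$ at which
all the forms are positive. We denote by $m_i$ the median of the $i$-th triple,
and put $m=(m_1,\dots,m_n)$. This mapping is odd.

\begin{lemma}\label{lem:realize}
Let $\rho<\phi$, and let a median system be given. There are linear coordinates
on $\R^{n+1}$ with the following property. For every $\eta>0$, there exist
$\delta\in(0,1)$ and $n$ problems on $[-1,1]^n$, of the type in Example
\ref{exam:bump} (2), such that
\[
	m_i(\bm u)>\eta\|\bm u\|_1\ \Rightarrow\ T_i(\bm u)>\delta\|\bm u\|_1.
\]
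For rational data, the construction takes polynomial time.
\end{lemma}
\begin{proof}
Choose coordinates in which $e=(0,-1)$. Then each form equals
$\bm u\mapsto\kappa\ell_{\bm u}(a)$ for some $\kappa>0$ and $a\in\R^n$.
Rescale the first $n$ coordinates so that all the points $a$ lie in
$[-1/2,1/2]^n$. Take $\delta\le1/14$ with $8\kappa\delta\le\eta$ for all the forms.

Sort the points of the $i$-th triple by their first coordinates, and add
$0,3\delta,6\delta$ to these coordinates. The cubes around the new points are
disjoint, and each lies within $\|\cdot\|_\infty$-distance $7\delta$ of the
original point. Let $f_i$ be the objective built on these cubes.
If $m_i(\bm u)>\eta\|\bm u\|_1$, then $\ell_{\bm u}>8\delta\|\bm u\|_1$ at two of the
original points. So $\ell_{\bm u^t}>0$ on two cubes for $t=\delta\|\bm u\|_1$,
and Example \ref{exam:bump} gives $T_i(\bm u)-t>0$.
\end{proof}

\begin{theorem}\label{thm:cluster}
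Consider $n$ problems in $\R^n$.
\begin{enumerate}
\item[(1)] If $\rho\ge\phi$, then $Z_\rho$ has no two disjoint odd clusters.
Thus every partition of $Z_\rho$ into clusters has exactly one odd member.
\item[(2)] If $\rho<\phi$, then the problems can be chosen so that $Z_\rho$ is a
disjoint union of $3^{\lfloor n/2\rfloor}$ odd clusters.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) Suppose that $C$ and $C'$ are disjoint odd clusters, with neighborhoods $U$
and $U'$ as above. Let $\eta>0$ be so small that
$\max_{i,\pm}T_i(\pm\bm u)>\eta$ on $\partial U\cup\partial U'$.

For $\bm u,\bm v\in S^n$, project the heavy sets of the $i$-th problem to the
plane by $x\mapsto(\ell_{\bm u}(x),\ell_{\bm v}(x))$. By Theorem
\ref{thm:intersect} (2) and Helly's theorem, the images have a common point.
This point stays within distance $\eta$ of all the images when $(\bm u,\bm v)$
is moved slightly, and the points with the latter property form a convex set.
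A partition of unity therefore gives a continuous choice
$(G_i(\bm u,\bm v),G_i'(\bm u,\bm v))$ of such a point. It satisfies
\begin{equation}\label{pencil}
	T_i(s\bm u+t\bm v)\le sG_i(\bm u,\bm v)+tG_i'(\bm u,\bm v)+\eta
	\quad(s^2+t^2=1).
\end{equation}
By averaging over the sign changes of $\bm u$ and $\bm v$, we make $G_i$ odd in
$\bm u$ and even in $\bm v$, and $G_i'$ even in $\bm u$ and odd in $\bm v$.

Now $(G,G')$ and $(M(\bm u),M(\bm v))$ are sections of the same vector bundle of
rank $2n$ over $P^n\times P^n$. If $\bm u\in\partial U$, then (\ref{pencil}) with
$(s,t)=(\pm1,0)$ shows that $G_i(\bm u,\bm v)$ and $M_i(\bm u)$ have the same
strict sign for some $i$. The same applies to $G_i'(\bm u,\bm v)$ and
$M_i(\bm v)$ if $\bm v\in\partial U'$. So the linear homotopy between the two
sections has no zero on $\partial(U\times U')$. The second section has odd degree
on $U\times U'$, since degrees multiply. Hence $(G,G')$ vanishes somewhere in
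$U\times U'$.

Letting $\eta\to0$, we obtain $\bm u\in\overline U$ and $\bm v\in\overline{U'}$
with $T_i(s\bm u+t\bm v)\le0$ for all $i,s,t$. Thus $Z_\rho$ contains a projective
line meeting both $C$ and $C'$. This is impossible because a line is connected.

(2) Take variables $x_0,\dots,x_n$. For each pair $(x,y)=(x_{2j-1},x_{2j})$, use
the triples
\[
	(2x-y,\ x_0-y,\ -x_0-y),\quad(x-y,\ x-y,\ x-y).
\]
If $n$ is odd, add $(x_n,x_n,x_n)$. All the forms are positive when $x_0=0$,
every pair equals $(0,-1)$, and the unpaired variable equals $1$.
The equations $m=0$ say that $x=y=\med(2y,x_0,-x_0)$ for each pair, and that the
unpaired variable vanishes. A non-zero solution can be scaled to $x_0=1$, and
then each $y$ is $-1$, $0$ or $1$. So $m$ has $3^{\lfloor n/2\rfloor}$ zeros in
$P^n$, and near each of them it is linear of rank $n$.

Surround the zeros by open sets $U_j$ with disjoint closures. Apply Lemma
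\ref{lem:realize} with $\eta$ so small that $\max_i|m_i(\bm u)|>\eta\|\bm u\|_1$
outside $\bigcup_jU_j$. Then $Z_\rho\subset\bigcup_jU_j$, and at each point of
$\partial U_j$ the mappings $M$ and $m$ share a strict sign in some coordinate.
Hence each $Z_\rho\cap U_j$ is an odd cluster.
\end{proof}

\section{Special Case of Piecewise Linear Objectives}

In this section, we show that $\phi$ is also a computational threshold.
The classes PPA and PPAD are due to Papadimitriou \cite{Papadimitriou94}.
A search problem is in PPAD if it reduces to the following task: in a directed
graph with in- and out-degrees at most one, whose successors and predecessors
are computable in polynomial time, we are given a source and must find a sink
or another source. PPA is the undirected version, and it contains PPAD.

Fix $\rho$, either rational or equal to $\phi$. An instance of
\textsc{Balance}$(\rho)$ consists of a rational $\eps\in(0,1)$ and $n$ problems in
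$\R^n$. Each $A_i\subset[-1,1]^n$ is given by rational linear inequalities, and
each $f_i$ is the difference of two maxima of listed rational affine functions.
Numbers are written in binary. The task is to find a rational $\bm u\ne\bm0$ with
\begin{equation}\label{task}
	T_i(\bm u)\le\eps\|\bm u\|_1,\quad T_i(-\bm u)\le\eps\|\bm u\|_1
	\quad(i=1,\dots,n).
\end{equation}
The shift $\bm u^t$ is $\rho$-balanced for the $i$-th problem exactly when $t$
lies in the non-empty interval $[T_i(\bm u),-T_i(-\bm u)]$. So (\ref{task}) says
that each problem is $\rho$-balanced after a shift of at most $\eps\|\bm u\|_1$.
This tolerance allows for irrational solutions and for discontinuities of
$\psi_i$.

The value $\psi_i(\bm u)$ is found by polynomially many linear programs. By
Lemma \ref{lem:heavy} (1), we can therefore decide $T_i(\bm u)>t$ in polynomial
time. Note also that
\begin{equation}\label{Lip}
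	|T_i(\bm u)-T_i(\bm v)|\le\|\bm u-\bm v\|_1.
\end{equation}

Circuits as in the next lemma are known for the Boolean majority function, see
e.g. Kozachinskiy and Podolskii \cite{KP20}. We include a short construction.

\begin{lemma}\label{lem:median}
For odd $N$, one can construct, in time polynomial in $N$, a circuit of $\med$
gates without constants that computes the median $\mu$ of real inputs
$y_1,\dots,y_N$.
\end{lemma}
\begin{proof}
We first compute $\med(\mu,a,b)$ from two available values $a,b$. Replace each
$y_j$ by $\med(y_j,a,b)$. The new values lie between $a$ and $b$, and their
median is $\med(\mu,a,b)$. On such values, $\med(\cdot,\cdot,a)$ and
$\med(\cdot,\cdot,b)$ are the minimum and the maximum, in one order or the other.
Use them as the comparators of a bubble sort. The result is increasing or
decreasing, and in both cases its middle entry is $\med(\mu,a,b)$.

Now put $r_0:=y_1$ and $r_j:=\med(\mu,r_{j-1},y_j)$. If $y_j=\mu$ or
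$r_{j-1}=\mu$, then $r_j=\mu$. Hence $r_N=\mu$.
\end{proof}

\begin{lemma}\label{lem:PPA}
If $\rho<\phi$, then \textsc{Balance}$(\rho)$ is PPA-complete.
\end{lemma}
\begin{proof}
(i) Membership. Take an antipodally symmetric grid triangulation of the boundary
of $[-1,1]^{n+1}$ whose edges have $\|\cdot\|_1$-length less than $\eps$. Give a
vertex $\bm u$ the label $\pm i$, where $i$ is the least index with
$T_i(\pm\bm u)>\eps\|\bm u\|_1$. Vertices without such an index solve
(\ref{task}); label them antipodally by $\pm1$. By Tucker's lemma some edge has
opposite labels, and finding one is in PPA \cite{ABB20,Papadimitriou94}.
By (\ref{Lip}) and Theorem \ref{thm:intersect} (1), one of its ends is a solution.

(ii) Hardness. The following task is PPA-hard \cite{FG19}: given $d$ finite
subsets of $\mathbb{Q}^d$, find a hyperplane that has at most half of each set in
each open side. Deleting one point from each set of even size, we may assume
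that all sizes are odd. It then suffices to find $\bm v\in\R^{d+1}\setminus\{\bm0\}$
such that $\ell_{\bm v}$ has median $0$ on every set.

Compute these $d$ medians by the circuits of Lemma \ref{lem:median}, and introduce
variables $w_1,\dots,w_g$ for the gates in the order of evaluation. To the $j$-th
gate, with inputs $a,b,c$, assign the triple $(a-w_j,b-w_j,c-w_j)$.
To each of the $d$ output gates assign in addition $(-w_j,-w_j,-w_j)$.
These are $n=d+g$ triples of forms in $n+1$ variables, and all the forms are
positive at $\bm v=(0,-1)$, $w_j=-j$. So they constitute a median system.
At a zero of $m$, every gate has its correct value and every output vanishes.
If $\bm v=\bm0$ there, then all $w_j$ vanish too. Hence every non-trivial zero of
$m$ yields the required hyperplane.

Apply Lemma \ref{lem:realize}, and put $\eps:=\delta$. The objectives have the
required format and polynomial size, because $\beta_a=\max\{1,\nu\}-\nu$ with
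$\nu(x)=\|x-a\|_\infty/\delta$. A solution $\bm u$ of (\ref{task}) with
$\|\bm u\|_1=1$ satisfies $\max_i|m_i(\bm u)|\le\eta$. The signs of its
coordinates and the order of the forms within each triple determine a polytope
in the unit sphere of $\|\cdot\|_1$ that contains $\bm u$ and on which $m$ is
linear. Minimizing $\max_i|m_i|$ on this polytope is a linear program whose size
has a polynomial bound independent of $\eta$. Its optimal value is thus either
$0$ or greater than $2^{-q}$, for a polynomially bounded $q$ known in advance.
If we choose $\eta=2^{-q}$, this program returns a non-trivial zero of $m$.
\end{proof}

The next proof is a discrete version of the classical fact that $n$ sections of
the hyperplane bundle over complex projective $n$-space have one common zero
when zeros are counted with signs. We represent that space by products of $n$
linear polynomials.

\begin{lemma}\label{lem:PPAD}
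If $\rho\ge\phi$, then \textsc{Balance}$(\rho)$ belongs to PPAD.
\end{lemma}
\begin{proof}
Put $\eta:=\eps/(2n+2)$ and $\kappa:=\eta/(10n+20)$. Angles are measured in
full turns.

(i) \textit{The triangulation.}
Let $Q=[-1,1]^2\subset\C$, and take Kuhn's triangulation of $Q^n$ with mesh $1/N$.
Its vertices are grid points $v=(p_1,\dots,p_n)$. A maximal simplex is a chain
$\sigma=(v_0,\dots,v_{2n})$ in which the $2n$ real coordinates are increased by
$1/N$, one at a time. Its orientation $\mathrm{sgn}\,\sigma$ is the sign of the
order in which they are increased. Permutations of $p_1,\dots,p_n$ act freely on
the maximal simplices and preserve orientation. Let $\tau$ be the ordered
triangle $(0,1/N,(1+\sqrt{-1})/N)$ in $Q$, and let $o$ be its barycenter.

Let $z(v)\in\C^{n+1}$ be the coefficient vector of the polynomial
\[
	\prod_{j=1}^n\bigl((p_j-o)+(1-\|p_j\|_\infty)X\bigr),
\]
and put $\hat z(v):=z(v)/\prod_j(p_j-o)$. Let $[v]$ be obtained from $v$ by
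replacing each $p_j\in\partial Q$ by a symbol $*$. Then $\hat z(v)$ depends only
on $[v]$. The \textit{test vectors} at $v$ are
\[
	\pm\,\overline{z_l}\,z/\|z\|_2^2\quad(z=z(v),\ l=0,\dots,n).
\]
They do not change when $z$ is multiplied by a non-zero scalar, so they too
depend only on $[v]$. Their Euclidean norms are at most $1$. The $l$-th
coordinate of the $l$-th test vector is $\pm|z_l|^2/\|z\|_2^2$, so some test vector
$y$ has $\|\re y\|_1\ge1/(n+1)$.

For $N\ge3$, Landau's inequality for the Mahler measure gives
\[
	\|z(v)\|_2\ge\prod_j\max\{|p_j-o|,1-\|p_j\|_\infty\}\ge3^{-n}.
\]
Moreover $z$ has Lipschitz constant $2^{O(n)}$. We can therefore choose
$N>(n+2)/\kappa$, with polynomially many digits, so that for vertices $v,w$ of a
common simplex
\begin{equation}\label{mesh}
	3^n\|z(v)-z(w)\|_1\le\eta/4,
\end{equation}
and corresponding test vectors at $v$ and $w$ differ by at most $\eta$ in
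$\|\cdot\|_1$.

Call $v$ \textit{$i$-active} if $T_i(\re y)>\eta$ for some test vector $y$ at $v$.
Call a simplex \textit{good} if, for every $i$, it has a vertex that is not
$i$-active. Every test vector $y$ at a vertex of a good simplex satisfies
$T_i(\pm\re y)\le2\eta$ for all $i$. So one of the vectors $\re y$ solves
(\ref{task}), and it suffices to find a good simplex.

(ii) \textit{The cochains.}
We use simplicial cochains on the ordered simplices, with the usual coboundary
$\dd$ and cup product. Call a cochain \textit{reduced} if its value on
$(v_0,\dots,v_r)$ depends only on $([v_0],\dots,[v_r])$ and vanishes whenever two
consecutive entries of this list agree. Coboundaries and products of reduced
cochains are reduced.

For an edge from $v=(p_j)$ to $w=(q_j)$, put
\[
	\Omega(v,w):=\sum_{j=1}^n\arg\frac{q_j-o}{p_j-o},
\]
with arguments in $(-1/2,1/2]$. The cocycle $c:=\dd\Omega$ is a sum of winding
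numbers around $o$. So $c(v,v',v'')$ is the number of $j$ with
$(p_j,p_j',p_j'')=\tau$, and $c$ is reduced.

Let $y_i(v)$ be the first test vector showing that $v$ is $i$-active, or
$\hat z(v)$ if there is none. It is a non-zero complex multiple of $\hat z(v)$;
let $\theta_i(v)$ be the argument of the multiplier. To define an integer
$\alpha_i(v,w)$, consider
\begin{equation}\label{round}
	\theta_i(v)-\theta_i(w)+\Omega(v,w).
\end{equation}
Omit the terms of $\Omega$ in which $p_j$ or $q_j$ lies on $\partial Q$; each has
absolute value at most $1/N$. Evaluate every other term to within $1/N$ by a
fixed routine, and round the sum to a nearest integer by a fixed rule.
The error before rounding is less than $\kappa$, and $\alpha_i$ is reduced.
Put $c_i:=c-\dd\alpha_i$.

We claim that $c_i$ vanishes on every triangle with three $i$-active vertices.
Fix one vertex $v_0$ of the triangle, and consider the cone
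\[
	D:=\{\xi\in\C\mid T_i(\re(\xi z(v_0)))>0\}.
\]
By (\ref{T}) and Theorem \ref{thm:intersect} (2), for any three elements of $D$
there is a point $x$ such that the real linear function
$\xi\mapsto\ell_{\re(\xi z(v_0))}(x)$ is positive at all three. By
Carath\'eodory's theorem, $0$ is not in the convex hull of $D$. So $D$ lies in a
closed half-plane bounded by a line through $0$.

For each vertex $w$ of the triangle, write $y_i(w)=\xi(w)z(w)$, where
$|\xi(w)|\le3^n$. By (\ref{Lip}) and (\ref{mesh}),
\[
	T_i(\re(\xi(w)z(v_0)))>3\eta/4,\quad\|\xi(w)z(v_0)\|_1\le n+2.
\]
As $2\pi\kappa(n+2)<3\eta/4$, the number $\xi(w)$ stays in $D$ under rotations by
at most $\kappa$. Hence the three numbers $\xi(w)$ have real arguments $\gamma(w)$
that differ pairwise by at most $1/2-2\kappa$. On each edge $(v,w)$ of the
triangle, (\ref{round}) is congruent to $\gamma(v)-\gamma(w)$ modulo $1$, by the
definition of $\hat z$. Therefore the rounding gives
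\[
	\alpha_i(v,w)=\theta_i(v)-\theta_i(w)+\Omega(v,w)-\gamma(v)+\gamma(w).
\]
So $\dd\alpha_i=\dd\Omega=c$ on the triangle, as claimed. Since
\[
	(c_1\cdots c_n)(\sigma)=\prod_{i=1}^nc_i(v_{2i-2},v_{2i-1},v_{2i}),
\]
every maximal simplex $\sigma$ with $(c_1\cdots c_n)(\sigma)\ne0$ is good.

(iii) \textit{The directed graph.}
The integer cochain
$\chi:=\sum_{i=1}^nc^{i-1}\alpha_ic_{i+1}\cdots c_n$ is reduced, is invariant
under permutations of the $p_j$, and can be evaluated in polynomial time.
Its coboundary telescopes:
\begin{equation}\label{telescope}
	\dd\chi=c^n-c_1\cdots c_n.
\end{equation}
We have $c^n(\sigma)=1$ if the $n$ points $p_j$ traverse $\tau$ one after another,
and $c^n(\sigma)=0$ otherwise. The simplices of the first kind form one orbit
under permutations. Let $\sigma^*$ be one of them. If it is good, we are done;
so assume that it is not.

Let $\sigma$ send the flow
$(-1)^r\,\mathrm{sgn}\,\sigma\cdot\chi(\sigma\setminus v_r)$ out through its
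$r$-th facet. Adjacent simplices induce opposite orientations on their common
facet, so this is consistent. In a facet on the boundary of $Q^n$, one real
coordinate of some $p_j$ is constantly $1$ or $-1$. The step that increases the
other coordinate of $p_j$ does not change $[v]$, so this facet carries no flow.
The net outflow of $\sigma$ is $\mathrm{sgn}\,\sigma\cdot\dd\chi(\sigma)$.
By (\ref{telescope}), it equals $1$ on the orbit of $\sigma^*$, and every other
simplex with non-zero net outflow is good.

Replace each flow of size $h$ by $h$ numbered parallel arcs. At each simplex,
list the incoming arcs and the outgoing arcs, first by the index $r$ of the
facet and then by their numbers. Declare the $j$-th outgoing arc to be the
successor of the $j$-th incoming arc, when both exist. Successors and
predecessors are computable in polynomial time, and they commute with the
permutations of the $p_j$. They therefore define a directed graph with in- and
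out-degrees at most one on the orbits of arcs. An orbit is represented by the
arc in whose tail $\re p_1,\dots,\re p_n$ increase in this order.
The only unmatched arc at $\sigma^*$ is a known source. Any sink, and any other
source, is unmatched at a simplex outside the orbit of $\sigma^*$.
That simplex has non-zero net outflow, and so it is good.
\end{proof}

\begin{theorem}\label{thm:complexity}
The search problem \textsc{Balance}$(\rho)$ is
\begin{enumerate}
\item[(1)] PPA-complete for $1\le\rho<\phi$, even if all feasible sets equal
$[-1,1]^n$;
\item[(2)] in PPAD for $\rho\ge\phi$;
\item[(3)] solvable in polynomial time for $\rho\ge2$, even with $\eps=0$.
\end{enumerate}
Consequently, unless $\mathrm{PPA}=\mathrm{PPAD}$, it is PPA-hard if and only if
$\rho<\phi$.
\end{theorem}
\begin{proof}
Lemmas \ref{lem:PPA} and \ref{lem:PPAD} give (1) and (2). For (3), find a
minimizer and a maximizer of each $f_i$ by linear programming. On the segment
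between them, $f_i$ has polynomially many linear pieces, so we can compute a
rational mid-value point $p_i$. The $n$ linear equations $\ell_{\bm u}(p_i)=0$
have a solution $\bm u\ne\bm0$. It is $2$-balanced for every problem by Theorem
\ref{thm:intersect} (3) and Lemma \ref{lem:heavy} (2).
\end{proof}

We do not know whether \textsc{Balance}$(\rho)$ is PPAD-hard for
$\phi\le\rho<2$.

\end{document}
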